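# ON THE UNDECIDABILITY OF GÅRDING'S INEQUALITY FOR SYSTEMS WITH MEASURABLE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Nečas and Poracká [1] obtain existence and uniqueness of a minimum, strong convergence of minimizing sequences and continuous dependence on the load from a bound $D^2\Phi(u,h,h)\ge\gamma(\|h\|)\|h\|$. Since the left side is quadratic in $h$, their bound amounts to
$$D^2\Phi(u,h,h)\ge c\|h\|^2\quad\text{for some }c>0.\tag{1}$$
To apply such theorems one has to recognize (1) from the integrand.

For a quadratic integral with constant coefficients and zero boundary values, (1) is equivalent to strong ellipticity. For continuous coefficients, strong ellipticity is equivalent to Gårding's inequality, that is, to (1) up to a lower order term [2]. For systems with measurable coefficients it is no longer sufficient [3], [4]. Conditions under which mixtures of given materials remain coercive have been studied in [5], [6], [7].

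We prove that no effective general criterion exists. Let the number $n\ge3$ of variables be fixed, and let the number $m$ of unknown functions be fixed and large enough. Then no algorithm decides whether all mixtures of finitely many given non-negative, strongly elliptic quadratic forms with integer coefficients are coercive (Theorem 1). For one fixed measurable arrangement of the materials, the same is true of Gårding's inequality and of the existence of a minimum for every load (Theorem 2). In the same dimensions, (1) is undecidable for convex integrands independent of $x$ (Theorem 3). For non-convex integrands, strong convergence of minimizing sequences to a unique minimum is undecidable already for $n=2$ and large $m$ (Theorem 4).

The nearest earlier negative results known to us are the non-locality of quasiconvexity [8] and the NP-hardness of deciding convexity of quartic polynomials [9]. Neither excludes an algorithm.

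The proof has two parts. Lemmas 2–5 encode a probabilistic automaton in a finite set of matrices. A quadratic form, however, cannot distinguish a matrix from its multiples, so a test function might evade the encoding by changing its amplitude. Lemma 6 uses the third variable to exclude this.

**Terminology and notation.** Let $\Omega=(0,1)^n$ and $H_0^1=H_0^1(\Omega;\mathbb R^m)$. From now on $\|\cdot\|$ is the $L^2$ norm, and $H_0^1$ is normed by $\|Du\|$. We write $t^+=\max(t,0)$. A quadratic form on $\mathbb R^{m\times n}$ is *strongly elliptic* if it is positive on matrices of rank one. Forms $q_1,\dots,q_N$ are *jointly coercive* if there is $c>0$ such that
$$\int_\Omega\min_k q_k(Du)\,dx\ge c\|Du\|^2\qquad(u\in H_0^1).\tag{2}$$

Let $E=E_1\oplus\dots\oplus E_r\subset\mathbb R^m$ be an orthogonal sum, $r\le n$. A function on $E$ is *separately convex* if it is convex on every line parallel to some $E_i$. For $r=2$ we say *biconvex*. The property is local, and finite separately convex functions are continuous.

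For $F=(F_1,\dots,F_r)\in E$, let $[F]$ be the $m\times n$ matrix with columns $F_1,\dots,F_r,0,\dots,0$. Every matrix has an orthogonal decomposition $X=[\zeta]+\omega$ with $\zeta\in E$ and $\omega\perp[E]$. For $X=Du$ we have $\zeta_i=\partial_iu_i$, where $u_i$ is the component of $u$ in $E_i$.

To *split* an atom $F$ of a measure in the direction $E_i$ is to distribute its mass over finitely many points of $F+E_i$ with barycentre $F$. A finite set $K\subset E$ is *attainable* if there are probability measures $\mu_k$ with uniformly bounded supports, each obtained from $\delta_0$ by finitely many splittings, such that $\mu_k(K)\to1$.

We often use the following consequence of compactness. If $f,h$ are continuous on a compact set, $h\ge0$, and $f>0$ wherever $h=0$, then $f+Mh>0$ for all large $M$.

**Remark 1** ([10]). An *automaton* consists of two column-stochastic $d\times d$ matrices $T_1,T_2$, a probability vector $v_0$ and a linear form $\ell$ on $\mathbb R^d$, all rational. A vector is *reachable* if it equals $Tv_0$ for a finite, possibly empty, product $T$ of the two matrices. The automaton is *accepting* if $\ell(v)>0$ for some reachable $v$.

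There is a fixed $d$ for which no algorithm decides whether an automaton is accepting. This is the strict threshold problem for probabilistic automata, with the threshold absorbed in $\ell$. We fix this $d$, and we may assume $\ell(v_0)\le0$.

**Remark 2** ([11], Lemma 3.2). Let $\sum_j p_j\delta_{X_j}$ be a laminate of finite order with barycentre $0$. For every small $\delta>0$ there is a Lipschitz map $u$, vanishing on $\partial\Omega$, such that each set $\{|Du-X_j|<\delta\}$ has measure $p_j$.

Our splittings produce such laminates, because $[E_i]$ consists of matrices of rank at most one. Hence, if $K$ is attainable, there are uniformly Lipschitz $u_k\in H_0^1$ with $\|\operatorname{dist}(Du_k,[K])\|\to0$.

**Lemma 1.** *Let $G$ be separately convex on $E$, with $L$-Lipschitz gradient, $G(0)=0$ and $DG(0)=0$. If $u\in H_0^1$ and $Du=[\zeta]+\omega$, then*
$$\int_\Omega G(\zeta)\,dx\ge-L\,\|\zeta\|\,\|\omega\|.$$

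**Proof.** By mollifying $G$ and subtracting an affine function, we may assume that $G$ is smooth. We may also take $u\in C_c^\infty(\mathbb R^n;\mathbb R^m)$. Let $u$, and with it $\zeta$ and $\omega$, evolve by the heat equation on $\mathbb R^n$. Since $\int G(\zeta(t))\to0$ as $t\to\infty$, integration by parts gives
$$\int G(\zeta(0))\,dx=\int_0^\infty\!\!\int\sum_{j=1}^nD^2G(\zeta)(\partial_j\zeta,\partial_j\zeta)\,dx\,dt .$$
Write $\partial_j\zeta=\xi_j+\eta_j$, where $\xi_j$ is the component in $E_j$ (zero for $j>r$). For $i\ne j$ we have $\partial_j\zeta_i=\partial_i(\partial_ju_i)$, and $\partial_ju_i$ is a block of $\omega$. Thus $\sum_j|\eta_j|^2\le|D\omega|^2$.

As $D^2G(\xi_j,\xi_j)\ge0$, the integrand is at least $-2L|D\zeta||D\omega|$. It remains to use the Schwarz inequality and the identity $\int_0^\infty\|Dv(t)\|^2dt=\frac12\|v(0)\|^2$ for the heat equation. ∎

Now let $K$ be a finite subset of an orthogonal sum $A\oplus B$, whose points we write as $z=(a,b)$. Put $K_0=K\cup\{0\}$. Let $g_0$ be the largest biconvex function below $\operatorname{dist}^2(\cdot,K_0)$, and set
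$$\hat K=\{g_0=0\}.$$
We have $\operatorname{dist}^2(z,\operatorname{conv}K_0)\le g_0(z)\le|z|^2$. In particular $\hat K$ is compact, and it contains $K_0$.

**Lemma 2.** *Let $\varphi$ be continuous on $\hat K$, with $\varphi\le0$ on $K_0$. Suppose that near each point where $\varphi>0$, it is the restriction to $\hat K$ of a biconvex function. Then $\varphi\le0$ on $\hat K$.*

**Proof.** Otherwise, for small $\varepsilon>0$, the function $\varphi+\varepsilon|z|^2$ has its maximum at a point $z_0$ with $\varphi(z_0)>0$. Choose a closed ball $Q$ with centre $z_0$ and radius $s$, disjoint from $K_0$, on which $\varphi$ has a biconvex extension $U$. The function
$$w(z)=U(z)-U(z_0)+2\varepsilon\langle z_0,z-z_0\rangle+\tfrac12\varepsilon s^2$$
is biconvex and positive at $z_0$. On $\hat K\cap Q$ it is at most $\frac12\varepsilon s^2-\varepsilon|z-z_0|^2$. Hence $w<Mg_0$ on $\partial Q$ for large $M$.

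The function equal to $\max(w,Mg_0)$ in $Q$ and to $Mg_0$ elsewhere is therefore biconvex. It is bounded by a multiple of $\operatorname{dist}^2(\cdot,K_0)$, and hence by a multiple of $g_0$. But it is positive at $z_0\in\hat K$, a contradiction. ∎

**Definition.** We associate a finite set $K$ with an automaton. Take the directed graph with vertices $0,\dots,4$, the two edges $e_+=(0,2)$ and $e_-=(0,3)$, and the five *inner* edges
$$(1,2),\quad(1,3),\quad(2,4),\quad(3,4),\quad(4,1).$$
Two distinct edges have at most one common vertex.

Let $A_0=\mathbb R$, $A_1=\dots=A_4=\mathbb R^d$ and $A=\bigoplus A_j$, with inclusions $\iota_j$ and components $a_j$. Let $B=\mathbb R^7$ have the edges as its basis, with coordinates $b_e$. Denote by $p_j$ the number of edges leaving $j$, and by $\bar e_j\in B$ their arithmetic mean.

To each edge $e=(j,k)$ assign a linear map $T_e:A_j\to A_k$ by
$$T_{(1,2)}=T_1,\qquad T_{(1,3)}=T_2,\qquad T_{e_\pm}t=\pm tv_0,$$
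and take the identity on the other three edges. Let $\Pi$ be the polytope of probability vectors $v$ with $\ell(v)\le0$. Put $\Pi_e=\Pi$ for inner edges and $\Pi_{e_\pm}=\{\pm1\}$. The set $K$ consists of the following points, where $e=(j,k)$ runs over all edges:

a) $(2\iota_jv-\iota_kT_ev,\ e)$, where $v$ is a vertex of $\Pi_e$;

b) $(\iota_kv,\ 2e-\bar e_k)$, where $v$ is a vertex of $\Pi$;

c) $z_\pm=(\pm\iota_01,\,-e_\pm)$.

These points are rational, non-zero and computable from the automaton. Since $\Pi$ has at most $d^2$ vertices, there are at most $12d^2+4$ of them.

**Lemma 3.** *If the automaton is not accepting, then $K$ is attainable.*

**Proof.** Call $(\iota_jv,e)$, with $e=(j,k)$, a *state* if either $e$ is inner and $v$ is reachable, or $e=e_\pm$ and $v=\pm1$. The states form a bounded set, and all reachable vectors lie in $\Pi$.

Split $0$ into $(\pm\iota_01,0)$. Split each of these into $z_\pm$ and the state $(\pm\iota_01,e_\pm)$. Given any state, put $v'=T_ev\in\Pi$ and split it successively according to
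$$\iota_jv=\tfrac12(2\iota_jv-\iota_kv')+\tfrac12\iota_kv',\qquad e=\tfrac12(2e-\bar e_k)+\tfrac12\bar e_k,$$
the second splitting being applied to $(\iota_kv',e)$.

The points $(2\iota_jv-\iota_kv',e)$ and $(\iota_kv',2e-\bar e_k)$ split in the direction $A$ into points a) and b). The remaining point $(\iota_kv',\bar e_k)$ carries a quarter of the mass, and it splits in the direction $B$ into states. Iteration proves the lemma. ∎

**Lemma 4.** *If the automaton is accepting, then $K'=\hat K\setminus\{0\}$ is compact. Moreover, let $Y=A\oplus l$ for a line $l\subset B$ through $0$, or $Y=l\oplus B$ for such a line $l\subset A$. Then some bilinear form $P(a,b)$ is positive on $K'\cap Y$.*

**Proof.** Let $\rho(a)$ be the sum of all coordinates of $a_1,\dots,a_4$, and let $\sigma(b)=\sum_e b_e$. Inspection of a)–c) shows that on $K_0$ we have $\sigma(b)\ge-1$ and
$$a_jb_e=0\quad\text{if $j$ is not an end of $e$},\tag{3}$$
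$$a_j(\sigma(b)-1)=0\quad\text{for }j\ge1,\tag{4}$$
$$b_e(\rho(a)-1)=0\quad\text{for inner }e,\qquad b_{e_\pm}(\rho(a)\pm a_0-1)=0.\tag{5}$$
These expressions are affine in $a$ and in $b$ separately. By Lemma 2, all the relations hold on $\hat K$.

I. Define $\Psi_1,\dots,\Psi_4$ on $\mathbb R^d$ by iterating, from zero, the equations
$$\Psi_j(v)=\ell(v)^++\frac1{4p_j}\sum_{e=(j,k)}\Psi_k(T_ev).\tag{6}$$
The iteration converges, since stochastic matrices do not increase the $l^1$ norm. Each $\Psi_j$ is non-negative, convex and positively homogeneous of degree one. Following the path that corresponds to a product $T$ with $\ell(Tv_0)>0$, we obtain
$$\Psi_2(v_0)>0,\qquad\Psi_3(v_0)>0.\tag{7}$$

For each vertex $j$ put
$$s_j=\sum_{e=(i,j)}b_e,\qquad\tilde a_j=a_j+\tfrac12\sum_{e=(i,j)}T_ea_i,$$
$$U_j(a,b)=s_j^+\,\ell(\tilde a_j)^++\sum_{e=(j,k)}\Big(b_e+\frac{s_j}{2p_j}\Big)^{\!+}\Psi_k\big(a_k+\tfrac12T_e\tilde a_j\big).$$
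For $j=0$ we have $s_0=0$, and the first term is omitted. Each term is a product of non-negative convex functions of $a$ and of $b$. So $U_j$ is biconvex, and $0\le U_j\le C|a||b|$.

If $e=(j,k)$, $a\in A_j\oplus A_k$ and $b\in\mathbb Re$, then
$$U_j(a,b)=U_k(a,b)=b_e^+\,\Psi_k\big(a_k+\tfrac12T_ea_j\big).\tag{8}$$
For $U_j$ this holds because $s_j=0$ and $\tilde a_j=a_j$. For $U_k$ it follows from (6), since $s_k=b_e$ and no edge leads from $k$ to $j$.

Define $\varphi$ on $\hat K$ by $\varphi=U_j$ where $a_j\ne0$, and $\varphi=0$ where $a=0$. If two components of $a$ are non-zero, then by (3) either $b=0$ or (8) applies. Thus $\varphi$ is well defined and continuous.

It vanishes at the points a) and c) by (8). At a point b) we have $\ell(v)\le0$, $s_k=2$, and $b_{e'}=-1/p_k$ for every edge $e'$ leaving $k$, so it vanishes there too. Lemma 2 gives $\varphi=0$ on $\hat K$.

II. Let $\hat K_*$ be the set of points of $\hat K$ with $a\in A_0$. By (5), such a point either has $b=0$ or equals $(\pm\iota_01,te_\pm)$. In the second case (7), (8) and $\varphi=0$ give $t\le0$. Hence $\sigma\le0$ on $\hat K_*$, while $\sigma=1$ on the rest of $\hat K$ by (4). Both parts are therefore closed.

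Apply Lemma 2 to the function equal to $|a_0|(1+\sigma(b))^+$ on $\hat K_*$ and to zero on the rest. It vanishes on $K_0$, so it vanishes on $\hat K$. Thus
$$\hat K_*=\{0,z_+,z_-\},$$
and $K'$ is compact.

III. Put $P_0=\rho(a)\sigma(b)+a_0(b_{e_+}-b_{e_-})$. Adding the relations (5) gives $P_0=\sigma$ on $\hat K$. So $P_0=-1$ at $z_\pm$ and $P_0=1$ elsewhere on $K'$.

If $Y$ contains neither $z_+$ nor $z_-$, take $P=P_0$. If $Y=A_0\oplus B$, take $P=-P_0$.

There remains $Y=A\oplus\mathbb Re$ with $e=e_\pm=(0,k)$. Choose a linear form $\ell'\le\Psi_k$ with $\ell'(v_0)=\Psi_k(v_0)>0$, and take
$$P=P_0-Mb_e\,\ell'\big(a_k+\tfrac12T_ea_0\big).$$
For large $M$ we have $P(z_\pm)=-1+\frac12M\ell'(v_0)>0$. The other points of $K'\cap Y$ have $b=e$, and there $P\ge1$ by (8) and $\varphi=0$. ∎

**Lemma 5.** *If the automaton is accepting, there are a smooth biconvex function $g$ on $A\oplus B$, equal to a quadratic polynomial outside a bounded set, and bilinear forms $P_\nu$ depending smoothly on a unit vector $\nu\in A\oplus B$, such that*
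$$0\le g(0)\le\tfrac1{10},\qquad g\le-\tfrac9{10}\ \text{ on }K,\tag{9}$$
$$P_\nu(a,b)\le g(a,b)\quad\text{whenever }\nu\in\mathbb Ra\oplus\mathbb Rb.\tag{10}$$

**Proof.** Call $\nu$ and $z=(a,b)$ *related* if $\nu\in\mathbb Ra\oplus\mathbb Rb$. This relation is closed on the set where $a\ne0$ and $b\ne0$. By Lemma 4, that set contains $K'$.

Since one component of $\nu$ is non-zero, all points related to $\nu$ lie in one of the subspaces $Y$ of Lemma 4. So some bilinear form is less than $-1$ at all points of $K'$ related to $\nu$. By compactness, the same form serves for all nearby unit vectors.

A partition of unity on the sphere now gives a smooth family with $P_\nu(z)<-1$ for related $\nu$ and $z\in K'$. By compactness again, this persists for $z$ in an open neighbourhood $O$ of $K'$. Choose $C$ with $|P_\nu(z)|\le C|z|^2$ for all $\nu$ and $z$. Shrinking $O$, take an open ball $Q$ about $0$ with $\bar Q\cap O=\emptyset$.

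For large $R$, the function $g_1=\max(g_0,2|z|^2-R)$ has zero set $\hat K$, and it is quadratic for large $|z|$. Choose $M$ such that $Mg_1-1>C|z|^2$ outside $O\cup Q$. Put
$$g_2=\max(Mg_1-1,\,C|z|^2)\ \text{ in }Q,\qquad g_2=Mg_1-1\ \text{ elsewhere}.$$
Then $g_2$ is biconvex, $g_2(0)=0$, and $g_2=-1$ on $K$. It satisfies (10), because $g_2\ge-1$ in $O$ and $g_2\ge C|z|^2$ outside $O$.

Let $g$ be the convolution of $g_2$ with a product of even mollifiers on $A$ and $B$. Jensen's inequality, used twice, gives $g\ge g_2$. For mollifiers of small support, (9) holds as well. ∎

We now add three scalar variables. Put
$$E_1=\mathbb R\oplus A,\qquad E_2=\mathbb R\oplus B,\qquad E_3=\mathbb R,$$
and write the points of $E$ as $F=(\alpha,a;\beta,b;\lambda)$. The quadratic map
$$S(F)=\big((\beta-\lambda)a,\ (\alpha-\lambda)b\big)\in\mathbb Ra\oplus\mathbb Rb$$
is affine on every line parallel to some $E_i$.

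**Lemma 6.** *Let $g$ and $P_\nu$ be as in Lemma 5, and let $\varepsilon>0$. There is a separately convex function $G$ on $E$, positively homogeneous of degree two and smooth outside the origin, such that*
$$G(F)\le\lambda^2g(z/\lambda)+5\varepsilon|F|^2\qquad\text{if }S(F)=0,\ \lambda\ne0.$$

**Proof.** Primes denote derivatives along a unit vector lying in one of the $E_i$. We construct one function near the cone $\{S=0\}$ and another away from it, and then join them.

I. Let $s=|(z,\lambda)|$. Since $g$ is quadratic at infinity, $\Gamma_0=\lambda^2g(z/\lambda)$ extends continuously to $E$ and smoothly to $\{s>0\}$. It satisfies $|\Gamma_0|\le Cs^2$ and $|D\Gamma_0|\le Cs$, and it is convex in the directions $E_1$ and $E_2$.

Take a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$ put
$$\psi=\chi\big(R^{-1}\log(|F|/s)\big),\qquad\Gamma=\psi\Gamma_0,$$
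with $\psi=0$ where $s=0$. Then $\Gamma$ is smooth outside the origin. We have $|D\psi|\le C/(Rs)$ and $|D^2\psi|\le C/(Rs^2)$, and $\psi=1$ where $s\ge e^{-R}|F|$. Hence for large $R$
$$|\Gamma-\Gamma_0|\le\varepsilon|F|^2,\qquad|\Gamma''-\psi\Gamma_0''|\le\varepsilon.$$

In the direction $E_3$ we have $S'=\pm z$. So $S'=0$ forces $z=0$, and there either $\Gamma_0''=2g(0)\ge0$ or $\Gamma$ vanishes nearby. Thus in all three directions $\Gamma''\ge-\varepsilon$ whenever $S'=0$. Put
$$J_1=\Gamma+3\varepsilon|F|^2+M_1|S|^2/|F|^2 .$$
Where $S=0$ and $|F|=1$, we have $J_1''=\Gamma''+6\varepsilon+2M_1|S'|^2$. By compactness we can choose $M_1$, and then $\tau>0$, so that
$$J_1''>0\qquad\text{where }|S|\le2\tau|F|^2,\ F\neq0.\tag{11}$$

II. On $\{S\ne0\}$ put
$$J_2=P_{S/|S|}(a,b)+\varepsilon|F|^2.$$
By (10), $P_{S/|S|}(a,b)\le\Gamma_0$ for $\lambda\ne0$, and by continuity also for $\lambda=0$. Hence, for some $C_1$,
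$$\varepsilon|F|^2\le J_1-J_2\le C_1|F|^2.\tag{12}$$
Set $M_2=(C_1+\varepsilon)/\tau$ and $\tau_0=\varepsilon/(2M_2)<\tau$.

Since $S''=0$, we have $|S|''\ge0$, with equality only if $S'$ is a multiple of $S$. In that case $S/|S|$ is locally constant along the line. The first term of $J_2$ is then affine along it, and $J_2''=2\varepsilon$. By compactness there is $M_3>0$ such that
$$(J_2+M_3|S|)''>0\qquad\text{where }|S|\ge\tfrac12\tau_0|F|^2,\ F\ne0.\tag{13}$$

III. With $\delta=\varepsilon/(2M_3)$ put
$$G_1=J_1+M_3\sqrt{|S|^2+\delta^2|F|^4},\qquad G_2=J_2+(M_2+M_3)|S|.$$
The square root is separately convex, being the Euclidean norm of a pair of non-negative separately convex functions. So $G_1''\ge0$ in the region (11), and $G_2''\ge0$ in the region (13). From (12) we get
$$G_1-G_2\ge\tfrac\varepsilon2|F|^2\quad\text{if }0<|S|\le\tau_0|F|^2,$$
$$G_1-G_2\le-\tfrac\varepsilon2|F|^2\quad\text{if }|S|\ge\tau|F|^2.$$

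Let $\theta$ be a smooth even probability density supported in $[-1,1]$, and put
$$\operatorname{mx}(t_1,t_2,w)=\int\max(t_1+wy,\,t_2)\,\theta(y)\,dy\qquad(w>0).$$
This function is smooth, convex, positively homogeneous of degree one and non-decreasing in each variable. It equals $\max(t_1,t_2)$ when $|t_1-t_2|\ge w$.

Define $G=\operatorname{mx}(G_1,G_2,\frac\varepsilon2|F|^2)$ where $S\ne0$, $G=G_1$ where $S=0$, and $G(0)=0$. Then $G=G_1$ for $|S|\le\tau_0|F|^2$ and $G=G_2$ for $|S|\ge\tau|F|^2$. In a neighbourhood of the intermediate region, both $G_1$ and $G_2$ are separately convex.

Hence $G$ is smooth with $G''\ge0$ outside the origin. It is $C^1$ at the origin by homogeneity, so it is separately convex. On $\{S=0\}$ we have $G=\Gamma+\frac72\varepsilon|F|^2\le\Gamma_0+5\varepsilon|F|^2$. ∎

In what follows, $m_0=4d+11$ and $N=12d^2+7$, with $d$ from Remark 1.

**Theorem 1.** *Let $n\ge3$ and $m\ge m_0$ be fixed. No algorithm decides whether $N$ given non-negative, strongly elliptic quadratic forms on $\mathbb R^{m\times n}$ with integer coefficients are jointly coercive. This remains true for forms whose kernels are one-dimensional.*

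**Proof.** Given an automaton, form $K$ and $E$ as above. Since $\dim E=m_0$, we may regard $E$ as a coordinate subspace of $\mathbb R^m$. Let $\mathcal Z\subset E$ consist of the points
$$(1,a;1,b;1),\qquad(a,b)\in K,\tag{14}$$
$$(\alpha,0;\beta,0;1),\qquad(\alpha,\beta)=(1,-1),\ (-1,1),\ (-1,-1).\tag{15}$$
For $Z\in\mathcal Z$ put
$$q_Z(X)=|Z|^2|X|^2-\langle[Z],X\rangle^2 .$$
This form is non-negative, and its kernel is spanned by the matrix $[Z]$ of rank three. Hence it is strongly elliptic. Clearing denominators and repeating forms if necessary, we obtain $N$ forms with integer coefficients.

Their minimum is comparable to $\operatorname{dist}^2(X,\mathcal C)$, where $\mathcal C=\bigcup_{Z}\mathbb R[Z]$. We show that they are jointly coercive exactly when the automaton is accepting. The theorem then follows from Remark 1.

Suppose the automaton is not accepting. Split $0$ into the two points with $\lambda=\pm1$. Split the one with $\lambda=1$ according to $\alpha=\pm1$, and then according to $\beta=\pm1$. This gives the three points (15) and the point $(1,0;1,0;1)$. To the last we apply the splittings of Lemma 3 in the variables $a,b$. For $\lambda=-1$ we use the negatives of all these points.

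Thus $\mathcal Z\cup-\mathcal Z$ is attainable. By Remark 2 there are uniformly Lipschitz $u_k\in H_0^1$ with
$$\|\operatorname{dist}(Du_k,[\mathcal Z\cup-\mathcal Z])\|\to0.\tag{16}$$
Since $\liminf\|Du_k\|^2\ge3$, the inequality (2) fails.

Suppose the automaton is accepting. Apply Lemma 6 with $\varepsilon$ so small that $5\varepsilon|Z|^2<\frac1{10}$ on $\mathcal Z$, and put
$$\tilde G=G+\tfrac15(\alpha\beta+\beta\lambda+\lambda\alpha).$$
This function is separately convex. The bracket equals $3$ at the points (14) and $-1$ at the points (15), and $S$ vanishes at all of them. By (9), $\tilde G(\pm Z)<0$ for every $Z\in\mathcal Z$.

By compactness and homogeneity there are $c,C>0$ such that
$$\tilde G(\zeta)\le-c|X|^2+C\operatorname{dist}^2(X,\mathcal C)\qquad\text{for all }X=[\zeta]+\omega .$$
The gradient of $\tilde G$ is Lipschitz by homogeneity, and $|\omega|\le\operatorname{dist}(X,\mathcal C)$. With $\Delta=\|\operatorname{dist}(Du,\mathcal C)\|$, Lemma 1 gives
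$$c\|Du\|^2\le C\Delta^2+L\|Du\|\,\Delta .$$
This implies (2). ∎

**Remark 3.** By Tarski's decision method, joint coercivity in these dimensions cannot be expressed by finitely many polynomial inequalities with rational coefficients, even with quantifiers over real variables.

Nor is there a computable positive function of the forms that bounds the best constant in (2) from below whenever that constant is positive. If there were, we could search simultaneously for a reachable $v$ with $\ell(v)>0$ and for a rational piecewise affine $u$ violating the bound. Exactly one search would end, contrary to Remark 1.

**Theorem 2.** *Let $n\ge3$ and $m\ge m_0$ be fixed. There is a measurable function $\kappa:\Omega\to\{1,\dots,N\}$ with the following property. For any non-negative quadratic forms $q_1,\dots,q_N$, and for*
$$\Phi(u)=\int_\Omega q_{\kappa(x)}(Du)\,dx\qquad(u\in H_0^1),$$
*these statements are equivalent:*

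*a) the forms are jointly coercive;*

*b) Gårding's inequality $\Phi(u)\ge c\|Du\|^2-C\|u\|^2$ holds with some $c>0$ and some $C$;*

*c) $\Phi-f$ attains a minimum for every bounded linear functional $f$;*

*d) for every such $f$, every minimizing sequence of $\Phi-f$ converges strongly.*

*Each of them is therefore undecidable for the forms of Theorem 1.*

**Proof.** Enumerate all colourings of the dyadic subdivisions of the unit cube by $N$ colours, listing each infinitely often. Choose disjoint cubes $Q_i\subset\Omega$ with sides tending to zero. Let $\kappa$ on $Q_i$ be a scaled copy of the $i$-th colouring, and let $\kappa=1$ elsewhere.

Statement a) gives b) and (1). Then c) and d) follow from [1], Theorems 1 and 5.

Suppose a) fails. For each $k$ there is a smooth $u$ with compact support in $\Omega$ such that $\int\min_jq_j(Du)<k^{-1}\|Du\|^2$. By uniform continuity of $Du$, this remains true with the index $j$ chosen by a sufficiently fine dyadic colouring.

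Transfer $u$ to a corresponding cube $Q_i$ with $i\ge k$, and normalize it. We obtain $u_k$ with
$$\|Du_k\|=1,\qquad\|u_k\|\to0,\qquad\Phi(u_k)\to0.$$
So b) fails, and d) fails for $f=0$. If c) held, the bounded non-negative self-adjoint operator representing $\Phi$ would be onto. It would then be invertible, and hence positive definite, which is impossible. ∎

**Theorem 3.** *Let $n\ge3$ and $m\ge m_0$ be fixed. Consider convex $C^2$ integrands $W$ on $\mathbb R^{m\times n}$ that are piecewise polynomial with rational data, equal $\frac12|X|^2$ outside a bounded set, and have uniformly strongly elliptic second derivatives. No algorithm decides whether $\Phi(u)=\int_\Omega W(Du)\,dx$ satisfies (1) on $H_0^1$.*

**Proof.** Take $\mathcal Z$ and $\mathcal C$ from the proof of Theorem 1. Choose a rational $R>0$ such that distinct points of $\mathcal Y=[\mathcal Z\cup-\mathcal Z]$ are more than $4R$ apart, and let $r=R/10$. For $Y\in\mathcal Y$ write $X-Y=tY/|Y|+w$ with $w\perp Y$, and put
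$$\theta_Y(X)=\varphi(t)\psi(w),\qquad\varphi(t)=\tfrac{r^2}6\big((1-t^2/r^2)^+\big)^3,\qquad\psi(w)=\big((1-|w|^2/R^2)^+\big)^3 .$$
Here $t^2$ and $|w|^2$ are rational polynomials in $X$, and the supports of the $\theta_Y$ are disjoint. Let $W=\frac12|X|^2+\sum_Y\theta_Y$. Direct calculation gives
$$0\le\varphi\le r^2/6,\qquad|\varphi'|\le r,\qquad\varphi''\ge\varphi''(0)=-1,$$
$$|D\psi|^2\le36(1-\psi)/R^2,\qquad D^2\psi\ge-6R^{-2}I.$$
Hence on the support of $\theta_Y$, for $\xi=t_1Y/|Y|+w_1$ with $w_1\perp Y$,
$$D^2W(\xi,\xi)\ge(1-\psi)t_1^2-\tfrac65\sqrt{1-\psi}\,|t_1||w_1|+\tfrac{99}{100}|w_1|^2\ge\tfrac12|w_1|^2 .$$
Thus $D^2W(X)(\xi,\xi)\ge\frac12\operatorname{dist}^2(\xi,\mathcal C)$ for all $X$ and $\xi$, and $W$ belongs to the stated class.

If the automaton is accepting, (1) follows from the proof of Theorem 1. If it is not, take $u_k$ from (16). Since $D^2W(Y)(Y,Y)=0$ on $\mathcal Y$, we get $D^2\Phi(u_k,u_k,u_k)\to0$, and (1) fails. ∎

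**Theorem 4.** *Let $n\ge2$ and $m\ge m_0$ be fixed. Consider finite sets $\mathcal K\subset\mathbb Q^{m\times n}$, containing $0$, for which $u=0$ is the only minimizer of*
$$\Phi(u)=\int_\Omega\operatorname{dist}^2(Du,\mathcal K)\,dx\qquad(u\in H_0^1).$$
*No algorithm decides, for such sets, whether every minimizing sequence converges strongly.*

**Proof.** Take $E=A\oplus B$ and $\mathcal K=[K_0]$. If $\Phi(u)=0$, then $\omega=0$. Each component of $u$ is then independent of at least one variable, and the boundary condition gives $u=0$.

If the automaton is not accepting, Lemma 3 and Remark 2 give a minimizing sequence whose gradients approach $[K]$. As $0\notin K$, it does not converge strongly.

Suppose the automaton is accepting, and let $u_k$ be minimizing. Choose measurable $z_k:\Omega\to K_0$ with $\|Du_k-[z_k]\|\to0$, and write $Du_k=[\zeta_k]+\omega_k$. Then $\|\zeta_k-z_k\|\to0$, $\|\omega_k\|\to0$ and $\int\zeta_k=0$.

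Apply Lemma 1 to $g(z)-g(0)-Dg(0)z$, with $g$ from Lemma 5. By (9),
$$0\le\liminf\int_\Omega\big(g(z_k)-g(0)\big)\,dx\le-\tfrac9{10}\limsup\big|\{z_k\ne0\}\big| .$$
Hence $Du_k\to0$ in $L^2$. ∎

**Remark.** Several tools above come from earlier work. Lemma 1 is a version of Müller's theorem on diagonal matrices [12] (see also [13]), and its proof by the heat flow follows the method of [14]. Lemma 2 is the locality principle for rank-one convex hulls [15], in the biconvex setting of [16]. The endless splitting in Lemma 3 is modelled on the four-point configuration of [16], known as Tartar's square. Probabilistic automata were used in a similar spirit for products of matrices in [17].

The proofs of Theorems 1–3 need three independent variables and many unknown functions. They leave open the case $n=2$ and the case $m=n=3$ of elasticity.
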